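\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\lf}{\ell_{\mathrm f}}
\newcommand{\ls}{\ell_{\mathrm s}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Selection of the incoherent population in two resonant populations of phase oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two populations of phase oscillators whose mean frequencies are in the ratio $k:1$ can form a chimera state.
We ask which of the two is the incoherent one.
We consider the Ott-Antonsen equations of Terada and Aoyagi for any $k\ge2$, any positive coupling strengths, any phase lag $0<\alpha<\pi/2$, and sufficiently narrow frequency distributions.
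We prove that, from almost every initial value of the order parameters, the slow population becomes coherent up to an error proportional to the width of the distributions.
We also obtain, in closed form, the boundary of the parameter region in which almost every solution becomes a chimera.
Finally, we remove the assumption that makes the model reducible.
For identical oscillators within each population, we prove that every stationary state with a synchronized fast population and a drifting slow population is linearly unstable.
\end{abstract}

\maketitle

\section{Introduction}

Interacting rhythms in physical and biological systems often have very different frequencies.
Weak coupling is most effective when the frequencies are close to a ratio of small integers, and it can then be described by phase oscillators with resonant coupling functions \cite{kuramoto,luck,terada,komarov}.

A characteristic state of two interacting populations is the chimera, in which one population is coherent and the other is not \cite{montbrio,abrams}.
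In the solvable model of Abrams \textit{et al.} \cite{abrams} the populations are interchangeable.
Stable chimeras therefore come in mirror pairs, and they coexist with stable synchrony.
The initial condition decides the outcome, through basins that twist around one another \cite{martens}.
Chimeras that do not compete with synchrony have been reported in other settings, such as oscillators with delayed feedback and networks of chaotic maps \cite{yeldesbay,zhang}.

Terada and Aoyagi \cite{terada} placed the two populations in $k:1$ resonance.
After modifying the coupling within the slow population, they applied the Ott-Antonsen ansatz \cite{ott,skardal} and found stationary and breathing chimeras numerically.
In these chimeras the incoherent population is the fast one, and they noted that other initial conditions gave similar results.
This is not explained by the parameters, since the two populations have the same coupling strengths, phase lag and spread of frequencies.
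Can the roles be reversed, or does the frequency ratio alone decide which population loses coherence?

The closest earlier analysis is that of L\"uck and Pikovsky \cite{luck}, who treated the $2:1$ resonance without coupling inside the populations.
They determined the local stability of the fixed points, and showed that either population can desynchronize if the two cross-coupling strengths are varied independently.
A related bipartite model with detuning was recently analyzed by Pom\'es \textit{et al.} \cite{pomes}.
Komarov and Pikovsky \cite{komarov} included the internal coupling, constructed stationary states self-consistently, and tested their stability by simulation.
These analyses concern particular solutions.
They do not exclude periodic or chaotic attractors in which the slow population is incoherent.

In this study we answer the question globally for the reduced equations of Ref.~\cite{terada}, with positive couplings, $0<\alpha<\pi/2$ and narrow frequency distributions.
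For every $k\ge2$, the slow population becomes coherent from almost every initial condition.
Two explicit inequalities, sharp apart from the cases of equality, then decide whether almost every solution is a chimera.
For the unmodified model we obtain a local counterpart: with identical oscillators in each population, all stationary chimeras with the roles reversed are linearly unstable.

Section~\ref{sec:model} recalls the model.
In Sec.~\ref{sec:planar} we analyze the planar systems obtained when one population is coherent.
The global results are proved in Sec.~\ref{sec:results}.
Section~\ref{sec:original} deals with the unmodified model and Sec.~\ref{sec:general} with $m:n$ resonances.
Section~\ref{sec:conclusion} is a summary.

\section{Model equations}\label{sec:model}

Let $z$ be the mean of $e^{i\theta}$ over the fast phases $\theta_j$, and let $W_n$ be the mean of $e^{in\vartheta}$ over the slow phases $\vartheta_j$.
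The \emph{original model} of Ref.~\cite{terada} is
\begin{align}
\dot\theta_j&=\omega_j^{\text{fast}}+\im\left[e^{-i\alpha}(\mu z+\nu W_k)e^{-i\theta_j}\right],\label{eq:fast}\\
\dot\vartheta_j&=\omega_j^{\text{slow}}+\im\left[e^{-i\alpha}\left(\mu W_1e^{-i\vartheta_j}+\nu ze^{-ik\vartheta_j}\right)\right].\label{eq:slow}
\end{align}
The natural frequencies are Lorentzian, with centers $k\Omega$ and $\Omega$ and a common width $D$.
In a rotating frame we may take $\Omega=0$.
The coupling strengths are $\mu=(1+A)/2$ and $\nu=(1-A)/2$.
Throughout the paper we assume
\begin{equation}
k\ge2,\qquad -1<A<1,\qquad 0<\alpha<\pi/2.\label{eq:standing}
\end{equation}

In the \emph{modified model}, $W_1e^{-i\vartheta_j}$ in Eq.~\eqref{eq:slow} is replaced by $W_ke^{-ik\vartheta_j}$.
With $w=W_k$, the Ott-Antonsen ansatz gives the \emph{reduced system} \cite{terada}
\begin{equation}
\begin{aligned}
\dot z&=-Dz+\tfrac12\left(H_{\mathrm f}-\bar H_{\mathrm f}z^2\right),\\
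\dot w&=-kDw+\tfrac k2\left(H_{\mathrm s}-\bar H_{\mathrm s}w^2\right),
\end{aligned}\label{eq:reduced}
\end{equation}
where $H_{\mathrm f}=e^{-i\alpha}(\mu z+\nu w)$ and $H_{\mathrm s}=e^{-i\alpha}(\mu w+\nu z)$.
We write $r_{\text{fast}}=|z|$ and $r_{\text{slow}}=|w|$.
When $r_{\text{slow}}=1$, the slow oscillators form at most $k$ clusters, separated by multiples of $2\pi/k$.

The phase space is the bidisk $|z|,|w|\le1$, and ``almost every'' refers to Lebesgue measure on it.
Equation~\eqref{eq:reduced} is invariant under a common rotation of $z$ and $w$.
Equilibria, periodic orbits and convergence are understood modulo this rotation.
For $D=0$, a stationary (breathing) chimera is an equilibrium (periodic orbit) on which exactly one of $r_{\text{fast}}$ and $r_{\text{slow}}$ equals $1$.

We use the constants
\begin{gather*}
c=\cos\alpha,\quad s=\sin\alpha,\quad \gamma=\cos2\alpha,\\
a=k+\gamma,\quad b=1+k\gamma=k+1-2ks^2,\\
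g=(k+1)\mu c,\quad M=(k-1)\mu s,\\
\eta=ke^{i\alpha}+e^{-i\alpha},\quad R=|\eta|.
\end{gather*}
They satisfy $g\ge3\mu c$, $a\ge1$, $|b|\le a$, and
\begin{gather*}
\mu\eta=g+iM,\quad \eta e^{i\alpha}=b+2iksc,\quad 2sM=\mu(a-b),\\
R^2=ka+b=2ka-(k^2-1)=a^2+\sin^22\alpha.
\end{gather*}
We also use the rotation-invariant variables
\begin{gather*}
q=1-|z|^2,\quad p=1-|w|^2,\quad v=w\bar z,\\
T+iJ=\eta v,\quad \Lambda=M+\nu J,
\end{gather*}
and the contraction rates of the two populations,
\begin{align*}
\lf&=\mu c|z|^2+\nu\re(e^{-i\alpha}v),\\
\ls&=k\mu c|w|^2+k\nu\re(e^{i\alpha}v).
\end{align*}
From Eq.~\eqref{eq:reduced},
\begin{equation}
\dot q=-\lf q+2D|z|^2,\qquad \dot p=-\ls p+2kD|w|^2,\label{eq:pq}
\end{equation}
so the bidisk is forward invariant.
The divergence of Eq.~\eqref{eq:reduced} in $\mathbb R^4$ is
\begin{equation}
\mathcal D=g-2(k+1)D-2(\lf+\ls).\label{eq:div}
\end{equation}
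Since $ae^{-i\alpha}-be^{i\alpha}=-2isc\,\eta$, the rates obey
\begin{align}
\lf+\ls&=g+\nu T-\mu c(q+kp),\label{eq:sum}\\
a\lf-\frac bk\ls&=2sc\Lambda-\mu c(aq-bp).\label{eq:diff}
\end{align}

\section{Reduction to planar dynamics}\label{sec:planar}

In this section $D=0$.
Differentiating $v$ gives
\begin{align}
\dot v=-i\Lambda v&+\frac{kp}2\left(\mu e^{i\alpha}v+\nu e^{-i\alpha}|z|^2\right)\notag\\
&+\frac q2\left(\mu e^{-i\alpha}v+\nu e^{i\alpha}|w|^2\right).\label{eq:v}
\end{align}
The face $\cS=\{p=0\}$, on which the slow population is coherent, is invariant.
So are the face $\cF=\{q=0\}$ and the common edge $\Gamma=\cS\cap\cF$.
We put $\cS^\circ=\cS\setminus\Gamma$ and $\cF^\circ=\cF\setminus\Gamma$.
Modulo rotation each face is the disk $|v|\le1$, on which Eq.~\eqref{eq:v} is a planar system $\dot v=V(v)$.
Using Eq.~\eqref{eq:sum}, we find
\begin{equation}
\dv V=\begin{cases}g-2\lf-\ls&\text{on }\cS,\\ g-\lf-2\ls&\text{on }\cF.\end{cases}\label{eq:planardiv}
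\end{equation}

Angle brackets denote the average with respect to an ergodic invariant probability measure.
By Eq.~\eqref{eq:pq}, Poincar\'e recurrence and the ergodic theorem, $\av\lf=0$ if the measure is carried by $\{q>0\}$, and $\av\ls=0$ if it is carried by $\{p>0\}$.
By the Poincar\'e-Bendixson theorem, an ergodic measure on a face is carried by an equilibrium or a periodic orbit.
We will show that every ergodic measure either has $\av{\mathcal D}>0$ or lies in a trapping region of $\cS$ in which $\av\ls>0$.

\subsection{Both populations coherent}

On $\Gamma$ we have $\dot v=-i\Lambda v$, and Eqs.~\eqref{eq:sum} and \eqref{eq:diff} give
\begin{equation}
\begin{aligned}
R^2\lf&=b(g+\nu T)+2ksc\Lambda,\\
R^2\ls&=ka(g+\nu T)-2ksc\Lambda.
\end{aligned}\label{eq:edge}
\end{equation}
If $\nu R\ge M$, the ergodic measures sit at the equilibria $v_\pm$, where $\Lambda=0$ and
\[
\nu T=\pm\sqrt{\nu^2R^2-M^2}=\pm\sqrt{g^2+(\nu^2-\mu^2)R^2}.
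\]
Thus $\lf+\ls=g+\nu T$ is positive at $v_+$, and it is positive at $v_-$ exactly when $\nu<\mu$.
We call $v_-$ \emph{exceptional} when $\nu\ge\mu$.
The sign of $\av\lf$ is governed by the inequalities
\begin{equation}
\sin^2\alpha>\frac{k+1}{2k},\qquad
\frac{\nu^2}{\mu^2}>1-\frac{(k+1)^2}{4k^2\sin^2\alpha}.\label{eq:C}
\end{equation}
The first of them is equivalent to $b<0$.

\begin{lemma}\label{lem:edge}
Every nonexceptional ergodic measure on $\Gamma$ has $\av\ls>0$.
It has $\av\lf<0$ if both inequalities \eqref{eq:C} hold, and $\av\lf>0$ if either is strictly reversed.
\end{lemma}

\begin{proof}
At a nonexceptional equilibrium, Eq.~\eqref{eq:edge} shows that $\ls>0$ and that $\lf$ has the sign of $b$.

If $\nu R<M$, then $\Gamma$ is a periodic orbit of an Adler equation, and $\av\Lambda=\sqrt{M^2-\nu^2R^2}<M$.
From $\dot\Lambda=-\nu T\Lambda$ we get $\av T=0$.
Hence $R^2\av\ls>kag-2kscM=k\mu cR^2$, and
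\[
R^2\av\lf/c=(k+1)\mu b+2ks\sqrt{M^2-\nu^2R^2}.
\]
The two numbers $2k(k-1)s^2\pm(k+1)b$ equal $R^2$ and $4k^2s^2-(k+1)^2$.
Multiplying them, we obtain
\begin{multline*}
4k^2s^2(M^2-\nu^2R^2)-(k+1)^2\mu^2b^2\\
=4k^2s^2R^2\mu^2\left[1-\frac{(k+1)^2}{4k^2s^2}-\frac{\nu^2}{\mu^2}\right].
\end{multline*}
This identity gives the stated signs on the periodic orbit.
It also shows that $\nu R<M$ whenever the second inequality in \eqref{eq:C} is strictly reversed, which completes the proof.
\end{proof}

\subsection{Stationary chimeras}

On $\cS^\circ$ let $y=|v|^2=1-q$, and define
\[
\hat\lambda(v)=\mu s+\frac{2\Lambda}q,\qquad \hat v(\lambda)=-\frac{\nu e^{i\alpha}}{\mu c-i\lambda}.
\]
Then the planar vector field factorizes:
\begin{equation}
V(v)=\frac q2\bigl(\mu c-i\hat\lambda(v)\bigr)\bigl[v-\hat v(\hat\lambda(v))\bigr].\label{eq:factor}
\end{equation}
Along the curve $v=\hat v(\lambda)$ we have
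\begin{equation}
y=\frac{\nu^2}{\mu^2c^2+\lambda^2},\qquad \nu v=-ye^{i\alpha}(\mu c+i\lambda).\label{eq:curve}
\end{equation}
Therefore $\nu J=-y(b\lambda+2k\mu sc^2)$ and $\ls=kc[\mu q+2sy(\lambda+\mu s)]$ on this curve.
With
\[
P=q+2by=1+y+2k\gamma y,
\]
the formula for $J$ yields
\begin{equation}
\lambda-\hat\lambda(\hat v(\lambda))=(\lambda+\mu s)\frac Pq-2k\mu s.\label{eq:scalar}
\end{equation}
The equilibria correspond to the zeros of this expression with $y<1$.
At an equilibrium, then, $P\ne0$ and
\begin{equation}
\lambda+\mu s=\frac{2k\mu sq}P,\qquad \ls=k\mu c\,\frac{q(1+y+2ky)}P.\label{eq:equil}
\end{equation}
This calculation is valid for every $k>0$.

\subsection{Coherent fast population}

\begin{lemma}\label{lem:F}
Every ergodic measure on $\cF^\circ$ sits at an equilibrium with $\ls=0$ and $\lf\le9\mu c/8$.
In particular, $\av{\mathcal D}>0$.
\end{lemma}

\begin{proof}
We first exclude periodic orbits.
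On $\cF$, Eq.~\eqref{eq:v} gives
\[
\nu\dot T=\nu\Lambda J+\frac{kp}2\left[\mu\nu\re(e^{i\alpha}\eta v)+\nu^2a\right].
\]
The bracket is at least $\nu^2a-\mu\nu R|v|\ge-\mu^2R^2|v|^2/(4a)$.
Since $\Lambda J\ge MJ$, $p|v|^2\le1/4$ and $R^2\le2a^2$, we get $\nu\dot T\ge\nu MJ-k\mu^2a/16$.
Multiplying by $2sc/M$ and using $k\le2(k-1)$, we find
\[
2sc\nu J\le\frac{2sc\nu}M\dot T+\frac{\mu ca}4.
\]
On $\cF$ the right-hand side of Eq.~\eqref{eq:diff} equals $\mu c(a-b|v|^2)+2sc\nu J$.
Hence
\[
\lf-\frac b{ka}\ls-\frac{2sc\nu}{aM}\dot T\le\frac94\mu c.
\]
By Eqs.~\eqref{eq:pq} and \eqref{eq:planardiv}, the function
\[
\varrho=p^{-2-b/(ka)}\exp\left(\frac{2sc\nu T}{aM}\right)
\]
satisfies $\dv(\varrho V)\ge(g-9\mu c/4)\varrho>0$ in the open disk.
Dulac's criterion excludes periodic orbits.

Exchanging $z$ and $w$ and rescaling time replaces $k$ by $1/k$.
So Eq.~\eqref{eq:equil} gives, at an equilibrium in $\cF^\circ$ with $y=|v|^2$,
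\[
\frac\lf{\mu c}=\frac{(1-y)(1+y+2y/k)}{1+y+2\gamma y/k}\le(1-y)(1+2y)\le\frac98.
\]
Finally, Eq.~\eqref{eq:div} gives $\mathcal D\ge g-9\mu c/4>0$.
\end{proof}

\subsection{Coherent slow population}

When $\nu\ge\mu$, the face $\cS$ contains both states with $\av\ls>0$ and states with $\av\ls\le0$.
To prevent solutions from cycling between them, we separate them by a curve that the flow crosses in one direction only.

\begin{lemma}\label{lem:S}
There is a continuous rotation-invariant function $\Phi$ on the bidisk for which $U=\cS\cap\{\Phi\ge0\}$ is convex in the $v$ plane and has the following properties.

(i) A solution that starts in $U$ has $\Phi>0$ for all $t>0$.

(ii) Every ergodic measure on $U$ has $\av\ls>0$.

(iii) Every ergodic measure on $\cS\setminus U$ has $\av{\lf+\ls}\le0$.

(iv) The ergodic measures on $U\cap\Gamma$ are exactly the nonexceptional ones.
\end{lemma}

\begin{proof}
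If $\nu<\mu$, take $\Phi\equiv1$.
On $\cS^\circ$ we have $\av\lf=0$ and
\[
\lf+\ls/k=c\left[\mu(1+|v|^2)+2\nu\re v\right]>0.
\]
Together with Lemma~\ref{lem:edge}, this proves all the claims.

Now let $\nu\ge\mu$, and put
\[
E=\Lambda+hq,\qquad h=\frac{\mu sR^2}{2ka},\qquad \beta=\frac{k+1}{2a}.
\]
On $\cS$, Eq.~\eqref{eq:v} and the definition of $\lf$ give
\begin{align*}
\dot J&=-\Lambda T+\frac q2\left[\mu(cJ-sT)+2k\nu sc\right],\\
\lf&=\mu c(1-q)+\nu(bT+2kscJ)/R^2.
\end{align*}
The constant $h$ solves $h=\mu s/2+hb/R^2$, and $1/2-s^2/a=1-\beta$.
Hence $\dot E=\nu\dot J-hq\lf$ equals
\[
-\nu TE+cq\left[(1-\beta)\mu\nu J+k\nu^2s-h\mu(1-q)\right].
\]
Substituting $\nu J=E-M-hq$ and $h=\mu s[1-(k-1)\beta/k]$, we obtain
\begin{equation}
\dot E=KE+cq\Pi,\label{eq:E}
\end{equation}
where
\begin{align*}
K&=-\nu T+(1-\beta)\mu cq=g-\lf-\ls-\beta\mu cq,\\
\Pi&=ks(\nu^2-\mu^2)+\beta\mu\left[\mu s(k^2-1)/k+hq\right].
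\end{align*}
The function $\Pi$ is bounded below by a positive constant.

Let $\Phi_\delta=E+\delta T$.
On $\cS\cap\{\Phi_\delta=0\}$ we have $E=-\delta T$ and $\dot T=\Lambda J+O(q)=O(\delta+q)$, so
\[
\dot\Phi_\delta=\delta\nu T^2+cq\Pi+O(\delta q+\delta^2).
\]
On $\cS\cap\{E=0\}$ the function $T^2+q$ is positive, because $q=0$ only at $v_\pm$, where $\nu|T|\ge g$.
By compactness, $T^2+q$ is bounded away from zero on $\cS\cap\{\Phi_\delta=0\}$, uniformly for small $\delta$.
Hence there is $\delta_0>0$ such that
\[
\dot\Phi_\delta\ge\delta\nu(T^2+q)-O(\delta^2)>0
\]
on this set for all $0<\delta\le\delta_0$.

Take $\Phi=\Phi_{\delta_0}$, which is a concave function of $v$ on $\cS$.
Then $U$ is convex and (i) holds.
Moreover $v_+\in U$ and $v_-\notin U$.
This gives (iv), as well as (ii) and (iii) for measures on $\Gamma$.

Let $O$ be an equilibrium or a periodic orbit in $\cS^\circ$.
It meets none of the sets $\{\Phi_\delta=0\}$ with $0\le\delta\le\delta_0$; for $\delta=0$ this follows from Eq.~\eqref{eq:E}.
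So $E$ and $\Phi$ have the same constant sign on $O$.

If $E>0$ on $O$, averaging $\dot E/E$ gives $\av K<0$.
Thus $\av\ls>g-\beta\mu c\ge g/2$, which proves (ii).

Suppose that $E<0$ on $O$.
The orbit is an equilibrium or encloses one.
This equilibrium also has $E<0$, because $\cS\cap\{E\ge0\}$ is convex, meets $\Gamma$ and misses $O$.
Hence it has $\Lambda<0$, that is, $\lambda<\mu s$.
On the other hand, Eq.~\eqref{eq:curve} with $y<1$ and $\nu\ge\mu$ gives $|\lambda|>\mu s$.
So $\lambda+\mu s<0$, and Eq.~\eqref{eq:equil} gives $P<0$, which forces $b<0$.
Averaging Eq.~\eqref{eq:diff} over $O$, where $\Lambda<0$, we find
\[
(b/k)\av\ls=\av{\mu caq-2sc\Lambda}>0.
\]
Therefore $\av{\lf+\ls}=\av\ls<0$, which proves (iii).
\end{proof}

\section{Results: selection of the chimera state}\label{sec:results}

We now return to the whole bidisk and allow $D\ge0$.
The argument combines two established ideas: average Lyapunov functions from the theory of permanence \cite{garay}, and volume expansion as a criterion for almost global attraction \cite{rantzer}.

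We use the following standard fact.
Let $Y$ be compact and forward invariant, and let $\psi$ be continuous with $\av\psi>0$ for every ergodic measure on $Y$.
Then, for all sufficiently large $\tau$, every solution starting in $Y$ satisfies $\int_0^\tau\psi\,dt\ge2$.
Indeed, otherwise a limit of time averages would be an invariant measure on $Y$ for which $\psi$ has a nonpositive mean.

\begin{theorem}\label{thm:slow}
Assume \eqref{eq:standing}.
There are $D_0,C>0$, depending on $k$, $A$ and $\alpha$, such that for each $0\le D\le D_0$ almost every solution of Eq.~\eqref{eq:reduced} satisfies
\[
\limsup_{t\to\infty}\,(1-r_{\mathrm{slow}})\le CD.
\]
For $D=0$ the convergence $r_{\mathrm{slow}}\to1$ is exponential.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:S}, for any large $\tau$ the solutions that start in $U$ with $D=0$ satisfy $\int_0^\tau\ls\,dt\ge2$ and have $\Phi>0$ at time $\tau$.
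The compact sets
\[
\mathcal W=\{\Phi\ge0,\ p\le\varepsilon\}
\]
decrease to $U$ as $\varepsilon\to0$.
Hence, for small $\varepsilon$ and $D$, the solutions that start in $\mathcal W$ satisfy $\int_0^\tau\ls\,dt\ge1$ and have $\Phi>0$ at time $\tau$.
Equation~\eqref{eq:pq} gives
\begin{equation}
p(\tau)\le e^{-1}p(0)+C_1D,\label{eq:contract}
\end{equation}
with $C_1$ independent of $D$.
Fix $\varepsilon$.
For small $D$, the time-$\tau$ map sends $\mathcal W$ into the relatively open set $\mathcal W^\circ=\{\Phi>0,\ p<\varepsilon\}$.
We iterate Eq.~\eqref{eq:contract} and use Eq.~\eqref{eq:pq} between multiples of $\tau$.
This proves the conclusion for every solution that enters $\mathcal W$.

Let $Z_D$ be the set of points whose forward orbits never meet $\mathcal W^\circ$.
It is compact and forward invariant, and we must show that it is null for small $D$.
Otherwise, $Z_{D_n}$ has positive volume for some sequence $D_n\to0$, where $D_n=0$ is allowed.
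The image of $Z_{D_n}$ at time $t$ is contained in $Z_{D_n}$.
By Liouville's formula and Jensen's inequality, $\int_0^t\mathcal D\,dt'$ therefore has a nonpositive mean over initial points in $Z_{D_n}$.
Averaging the normalized volume along the flow and letting $t\to\infty$, we obtain an invariant probability measure $\sigma_n$ on $Z_{D_n}$ with $\int\mathcal D\,d\sigma_n\le0$.

A weak limit point $\sigma$ of these measures is invariant for $D=0$, has $\int\mathcal D\,d\sigma\le0$, and vanishes on $\mathcal W^\circ$.
By Lemma~\ref{lem:S}(i) and invariance, it also vanishes on $U$.
Its ergodic components are thus carried by the open bidisk, by $\cF^\circ$, or by $\cS\setminus U$.
In the first case $\av\lf=\av\ls=0$, so $\av{\mathcal D}=g>0$.
In the other two cases $\av{\mathcal D}>0$ by Lemmas~\ref{lem:F} and \ref{lem:S}(iii).
This is a contradiction.
\end{proof}

Next we determine what happens to the fast population.

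\begin{theorem}\label{thm:fast}
Assume \eqref{eq:standing}.
The constants $D_0$ and $C$ can be chosen so that the following statements hold for $0\le D\le D_0$.

(a) If both inequalities \eqref{eq:C} hold, there is $r_*<1$, independent of $D$, such that almost every solution of Eq.~\eqref{eq:reduced} satisfies $\limsup_{t\to\infty}r_{\mathrm{fast}}\le r_*$.

(b) If either inequality is strictly reversed, there is a nonempty open set of initial conditions for which the lower limits of $r_{\mathrm{fast}}$ and $r_{\mathrm{slow}}$ are both at least $1-CD$.

(c) If \eqref{eq:C} holds and $D=0$, almost every solution converges to a stationary or a breathing chimera in $\cS^\circ$.

(d) If \eqref{eq:C} holds and $A\le-1/4$, a single equilibrium attracts almost every solution.
It is a stationary chimera for $D=0$, and the continuation of that chimera for $D>0$.
\end{theorem}

\begin{proof}
(a) By Lemmas~\ref{lem:edge} and \ref{lem:S}(iv), we may choose $\tau$ in the preceding proof so that also $\int_0^\tau\lf\,dt\le-2$ on $U\cap\Gamma$ when $D=0$.
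For small $\varepsilon$ and $D$, Eq.~\eqref{eq:pq} then gives $q(\tau)\ge e\,q(0)$ for solutions starting in $\mathcal W\cap\{q\le\varepsilon\}$.
In addition, $|\lf|\le\mu+\nu=1$, so every solution satisfies $q(t)\ge e^{-t}q(0)$.
It follows that the time-$\tau$ map sends the compact set
\[
\mathcal W'=\mathcal W\cap\{q\ge\varepsilon e^{-\tau}\}
\]
into itself, and that every solution starting in $\mathcal W$ with $q>0$ enters $\mathcal W'$.
For all these solutions,
\begin{equation}
\liminf_{t\to\infty}q\ge\varepsilon e^{-2\tau}.\label{eq:persist}
\end{equation}
Almost every solution enters $\mathcal W$ with $q>0$, so (a) follows.

(b) Now we may require $\int_0^\tau\lf\,dt\ge2$ on $U\cap\Gamma$.
Then $q$ satisfies the analog of Eq.~\eqref{eq:contract} on $\mathcal W\cap\{q\le\varepsilon\}$.
This set has nonempty interior and is mapped into itself for small $D$.
Iteration proves (b).

(c) By Lemma~\ref{lem:S} and Eq.~\eqref{eq:equil}, an equilibrium in $\cS^\circ$ lies in $U$ if and only if $P>0$.
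Since $b<0$, we have $P<q$, so such an equilibrium has $\lambda>(2k-1)\mu s>0$.

For $\lambda>0$, the quantity $y$ in Eq.~\eqref{eq:curve} decreases, and so $P/q=1+2by/(1-y)$ increases where $y<1$.
Consider the interval on which $\lambda>0$, $y<1$ and $P>0$.
The expression \eqref{eq:scalar} has a positive derivative there.
It is negative at the left end, where $\lambda=0$ or $P=0$, and it tends to $+\infty$.
Hence $U\setminus\Gamma$ contains exactly one equilibrium $v_*$.
By Eq.~\eqref{eq:factor}, the Jacobian determinant at $v_*$ is $q^2|\mu c-i\lambda|^2/4$ times the derivative of \eqref{eq:scalar}.
It is positive, so $v_*$ has no homoclinic orbit.

We claim that each periodic orbit in $U\setminus\Gamma$ is isolated.
These orbits surround $v_*$, because $U$ is convex, and they obey Eq.~\eqref{eq:persist}.
The return maps are analytic, so a nonisolated orbit lies in an open annulus of periodic orbits.
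Suppose that nonisolated orbits exist, and take the union of their interiors.
Its boundary is a compact invariant subset of $U\setminus\Gamma$ without equilibria, and so it contains a periodic orbit.
That orbit is again nonisolated.
It therefore lies inside a larger nonisolated orbit, which contradicts its being on the boundary.

Now take a solution that enters $\mathcal W'$.
Since $p(t)\to0$, Eq.~\eqref{eq:v} with $|w|^2=1-p(t)$ and $|z|^2=|v|^2/(1-p(t))$ is an asymptotically autonomous planar equation.
Thieme's theorem \cite{thieme} applies to a bounded solution of such an equation when the limit system has finitely many equilibria near the $\omega$-limit set.
It states that this set is an equilibrium, or is a union of periodic orbits and possibly centers, or contains equilibria that are joined cyclically by orbits.
Here the limit set is a compact connected subset of $U\setminus\Gamma$.
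By the preceding paragraphs it is $v_*$ or a single periodic orbit.

(d) Here $\nu\ge5\mu/3$, so $\nu^2-\mu^2>\mu\nu$.
By the proof of Lemma~\ref{lem:S}, $v_*$ and all periodic orbits in $U\setminus\Gamma$ lie in the convex set $\cS^\circ\cap\{E>0\}$.
On this set take $\varrho=1/(qE)$.
Equations~\eqref{eq:planardiv} and \eqref{eq:E} give
\[
\dv(\varrho V)=c\,(\beta\mu E-\Pi)/E^2.
\]
Since $M<\mu s(k^2-1)/k$ and $J\le R$,
\[
\beta\mu E-\Pi<\beta R\mu\nu-ks(\nu^2-\mu^2).
\]
The identity $k^2a^2-(k^2-1)R^2=b^2$ and the first inequality in \eqref{eq:C} imply
\[
\beta^2R^2\le\frac{k^2(k+1)}{4(k-1)}\le\frac{k(k+1)}2<k^2s^2.
\]
Thus $\dv(\varrho V)<0$.
There are no periodic orbits in $U\setminus\Gamma$, and the Jacobian at $v_*$ has negative trace.
The eigenvalue transverse to $\cS$ is $-\ls<0$.

So $v_*$ is a hyperbolic sink in the coordinates $(v,p)$, and by (c) it attracts all of $\mathcal W'$ when $D=0$.
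The sink persists for small $D$, and its basin contains a fixed neighborhood of $v_*$.
By compactness, the flow with $D=0$ carries $\mathcal W'$ into this neighborhood in a finite time.
The same is then true for small $D$, which proves (d).
\end{proof}

For the values $k=2$ and $\alpha=\pi/2-0.05$ of Ref.~\cite{terada}, the conditions \eqref{eq:C} become $A<A_c$ with $A_c\approx0.205$.
This agrees with the simulations of the reduced system reported there, which give a coherent state at $A=0.9$ and chimeras at $A=0.1$, $-0.1$ and $-0.9$.
Our $D_0$ is not explicit, however, and we do not claim that it exceeds the value $10^{-3}$ used in those simulations.
For $k=2$ the first inequality in \eqref{eq:C} is $\alpha>\pi/3$.
This is the local instability threshold found in Ref.~\cite{luck} for equal cross-couplings and no internal coupling.

\section{Validity for the original coupling}\label{sec:original}

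We now take $D=0$ and an integer $k\ge2$, and return to Eqs.~\eqref{eq:fast} and \eqref{eq:slow}.
The slow oscillators are driven by two harmonics, so Eq.~\eqref{eq:reduced} does not apply.
Stable drifting states are known to occur under biharmonic coupling \cite{clusella}, and a separate argument is needed.

Suppose that the fast population is a single cluster with phase $\theta(t)$.
Let $f(x,t)$ be the density of $x=\vartheta-\theta/k$ in the slow population, and from now on put $W_n=\int e^{inx}f\,dx$.
Then
\begin{equation}
\partial_tf+\partial_x(uf)=0,\label{eq:cont}
\end{equation}
with
\begin{align}
u&=\omega+\im\left[e^{-i\alpha}\left(\mu W_1e^{-ix}+\nu e^{-ikx}\right)\right],\label{eq:u}\\
k\omega&=\mu s-\nu\im(e^{-i\alpha}W_k).\label{eq:omega}
\end{align}
We call a stationary probability density $f_0$ of Eq.~\eqref{eq:cont} a \emph{reversed chimera}.

Such states do exist.
If $W_1=0$ and $\omega=\nu(1+r^2)/(2r)$ with $0<r<1$, the density proportional to $1/u$ has $W_1=0$ and $W_k=ire^{-i\alpha}$.
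Equation~\eqref{eq:omega} then has a solution $r$ whenever $\nu a<\mu s$.

For any reversed chimera, the flux $j=u_0f_0$ is constant.
Since $u_0$ is a nonzero trigonometric polynomial and $f_0$ is a probability density, $j\ne0$ and $u_0$ has no zeros.
Averaging $u_0$ over shifts by multiples of $2\pi/k$ removes the first harmonic and shows that $|\omega|>\nu$.
Equation~\eqref{eq:omega} gives $k\omega>-\nu$.
Hence $\omega$, $u_0$ and $j$ are positive.

The linearization of Eq.~\eqref{eq:cont} is $L_0+B_1+B_2$, where $L_0\phi=-\partial_x(u_0\phi)$ and
\[
B_l\phi=-\partial_x\left[f_0(x)\int G_l(x,x')\phi(x')\,dx'\right],
\]
with $G_1=\mu\sin(x'-x-\alpha)$ and $G_2=-(\nu/k)\sin(kx'-\alpha)$.
The operators $B_l$ have finite rank.
Integration by parts gives $\tr B_l=\int f_0\,\partial_{x'}G_l|_{x'=x}\,dx$, so
\begin{equation}
\tr B_1=\mu c,\qquad \tr B_2=-\nu\re(e^{-i\alpha}W_k).\label{eq:traces}
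\end{equation}
The next lemma is an application of the classical perturbation determinant \cite{kato}.

\begin{lemma}\label{lem:trace}
Let $B\phi=\sum_{l=1}^d\phi_l\int\psi_l\phi\,dx$, with smooth periodic $\phi_l$ and $\psi_l$.
If $\tr B>0$, then $L_0+B$ has an eigenvalue with positive real part.
\end{lemma}

\begin{proof}
Put $\chi(x)=2\pi\int_0^xf_0$.
The functions $f_0e^{-in\chi}$, $n\in\mathbb Z$, form an orthonormal basis of $L^2(dx/f_0)$.
They are eigenfunctions of $L_0$ with eigenvalues $in\omega_0$, where $\omega_0=2\pi j$.
Each entry of the matrix
\[
\mathsf M_{ll'}(\lambda)=\int\psi_l\,(\lambda-L_0)^{-1}\phi_{l'}\,dx
\]
therefore has the form $\sum_nc_n/(\lambda-in\omega_0)$, with rapidly decreasing $c_n$.
The determinant $\Delta=\det(I-\mathsf M)$ is meromorphic, and its poles are purely imaginary.

On the circles $|\lambda|=(n'+\frac12)\omega_0$, $n'\in\mathbb N$, we have $|\lambda|/|\lambda-in\omega_0|\le1+2|n|$.
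It follows that $\log\Delta=-\lambda^{-1}\tr B+O(|\lambda|^{-2})$ on large such circles.
The sum of the enclosed zeros minus the sum of the enclosed poles is
\[
\frac1{2\pi i}\oint\lambda\frac{\Delta'}\Delta\,d\lambda=-\frac1{2\pi i}\oint\log\Delta\,d\lambda,
\]
which tends to $\tr B$.
So $\Delta$ has a zero with positive real part.
If $(d_l)$ is a null vector of $I-\mathsf M$ at this zero, then $(\lambda-L_0)^{-1}\sum_ld_l\phi_l$ is an eigenfunction.
\end{proof}

In our application the eigenfunction is a derivative divided by $\lambda$, so it has zero mass and is an admissible perturbation.

\begin{theorem}\label{thm:original}
Assume \eqref{eq:standing}, with $k$ an integer and $D=0$.

(a) Every reversed chimera of the original model is linearly unstable: $L_0+B_1+B_2$ has an eigenvalue with positive real part.

(b) Couple the Ott-Antonsen equation for $z$ to finitely many slow oscillators that obey Eq.~\eqref{eq:slow}.
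Every hyperbolic attracting equilibrium or periodic orbit of the planar flow on $\cS^\circ$ gives an orbitally asymptotically stable chimera of this system, with a single slow cluster.
\end{theorem}

\begin{proof}
(a) Write $W_k=X+iY$, $y=|W_1|^2<1$ and $B=B_1+B_2$.
We have $\int f_0u_0'\,dx=j\int u_0'/u_0\,dx=0$ and $\int f_0u_0\,dx>0$.
With Eqs.~\eqref{eq:u} and \eqref{eq:omega}, these relations become
\begin{gather}
k\nu sY=c(\mu y+k\nu X),\label{eq:balance}\\
\mu s(1-ky)>\nu\left[(k-1)sX+(k+1)cY\right].\label{eq:flux}
\end{gather}
Equations~\eqref{eq:traces} and \eqref{eq:balance} give
\begin{equation}
\tr B=c\left[\mu(1-y/k)-2\nu X\right].\label{eq:trB}
\end{equation}

\emph{The case $k\ge3$.}
If $X\le0$, the trace is positive.
If $X>0$, then $Y>0$ by Eq.~\eqref{eq:balance}, and Eq.~\eqref{eq:flux} gives $2\nu X\le(k-1)\nu X<\mu(1-ky)$.
The trace is again positive, and Lemma~\ref{lem:trace} applies.

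\emph{The case $k=2$, $W_1=0$.}
Here $u_0$ and $f_0$ have period $\pi$.
Since $\tr B_1>0$, there is an eigenfunction $\phi=(\lambda-L_0)^{-1}B_1\phi$ of $L_0+B_1$ with $\re\lambda>0$.
The functions in the range of $B_1$ change sign under $x\to x+\pi$, and hence so does $\phi$.
Thus $B_2\phi=0$, and $\phi$ is an eigenfunction of $L_0+B$.

\emph{The case $k=2$, $W_1\ne0$.}
By the Fej\'er-Riesz theorem, $u_0=\kappa|\mathcal P(e^{-ix})|^2$, where $\kappa>0$ and $\mathcal P(\zeta)=1+a_1\zeta+a_2\zeta^2$ has no zeros in $|\zeta|\le1$.
Put $n=|a_2|\in(0,1)$, $m=\mu/\nu$ and $\xi=s+ic$.
Comparing Fourier coefficients with Eq.~\eqref{eq:u} gives $\kappa=\nu/(2n)$, $a_2=-n\xi$, and
\begin{equation}
a_1+a_2\bar a_1=ma_2W_1,\qquad \omega=\kappa(1+n^2+|a_1|^2).\label{eq:FR}
\end{equation}
Because $f_0\propto|\mathcal P|^{-2}$ and $1/\mathcal P$ is analytic in the closed disk, $\int e^{ilx}\mathcal P(e^{-ix})f_0\,dx=0$ for $l\ge1$.
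For $l=1$ and $l=2$ this reads
\begin{equation}
a_1=-W_1-a_2\bar W_1,\qquad W_2=-a_1W_1-a_2.\label{eq:YW}
\end{equation}

Set $Q=n+1/n$.
Eliminating $a_1$ from Eq.~\eqref{eq:FR} gives $(Q-m\xi)W_1=2\xi\bar W_1$.
Since $W_1\ne0$, we have $|Q-m\xi|=2$, and therefore
\[
m^2=4-Q^2+2msQ,\qquad W_1^2=y(Q\xi-m)/2.
\]
Equation~\eqref{eq:YW} now yields $|a_1|^2=nmsy$ and $W_2=G\xi-my/2$, where
\[
G=yQ/2+n(1-y)\in(0,Q/2].
\]
By Eq.~\eqref{eq:FR}, $2\omega/\nu=Q+msy$.
By Eq.~\eqref{eq:omega}, $2\omega/\nu=ms(1-y/2)-\gamma G$.
Equating the two, we obtain
\[
ms\left(1-\tfrac32y\right)=Q+\gamma G\ge Q-G=\frac{1-y/2}n+\frac{ny}2.
\]
Hence $y<2/3$ and $ms\ge1/n$.
Finally, Eq.~\eqref{eq:trB} gives $\tr B=\nu c[m(1+y/2)-2sG]$, and
\begin{align*}
m(m-2sG)&=4-Q^2+2ms(Q-G)\\
&\ge4-Q^2+Q/n=3-n^2>0.
\end{align*}
So $\tr B>0$, and Lemma~\ref{lem:trace} applies.

(b) When all slow phases coincide, the original and modified models agree and give the planar flow on $\cS$.
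A perturbation of the slow phases with zero sum leaves every order parameter unchanged to first order.
By Eq.~\eqref{eq:slow}, it satisfies
\[
\delta\dot\vartheta_j=-\left[\ls-(k-1)\mu c\right]\delta\vartheta_j.
\]
On a hyperbolic attracting orbit in $\cS^\circ$, the mean of $\dv V$ is negative, so Eq.~\eqref{eq:planardiv} gives $\av\ls>g$.
The perturbation therefore decays at a mean rate larger than $2\mu c$.
The remaining directions are those of the planar flow, which are stable by assumption.
\end{proof}

In particular, the stationary chimera of Theorem~\ref{thm:fast}(d) is stable, in the sense of part (b), under the original coupling.

\section{Rational frequency ratios}\label{sec:general}

The $m:n$ resonance was proposed in Ref.~\cite{terada} as a further problem.
Let the mean frequencies be $m\Omega$ and $n\Omega$, so that the coupling between the populations depends on $n\theta-m\vartheta$.
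Modify the internal couplings so that they act through the $n$th harmonic in the fast population and the $m$th harmonic in the slow population.
The means $z$ of $e^{in\theta}$ and $w$ of $e^{im\vartheta}$ then obey Eq.~\eqref{eq:reduced} in the time $nt$, with $k=m/n$.

Sections~\ref{sec:planar} and \ref{sec:results} use only that $k$ is a real number with $k\ge2$.
Theorems~\ref{thm:slow} and \ref{thm:fast} therefore hold for this reduced system whenever $m\ge2n$.
Some lower bound on the ratio is necessary, because at $k=1$ the stable chimeras of Ref.~\cite{abrams} occur in mirror pairs.

\section{Conclusion}\label{sec:conclusion}

We asked which of two resonant populations is incoherent in a chimera state.
In the reduced system of Terada and Aoyagi, under the conditions \eqref{eq:standing} and for small $D$, it is the fast one.
The slow population becomes coherent from almost every initial condition.
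In the region \eqref{eq:C} the fast population does not, so almost every solution is a chimera and no prepared initial state is needed.
When either inequality is strictly reversed, a state with both populations coherent attracts an open set.

For the original model with $D=0$ our results are local.
All stationary reversed chimeras are unstable, whereas the stable chimeras with a single slow cluster resist its splitting.
We have not excluded time-dependent reversed states in that model.
Nor have we treated the global dynamics of identical oscillators away from the Ott-Antonsen manifold, where further states are known to occur \cite{pikovsky,luck}.
These two problems remain open, as does the smallest frequency ratio for which the selection rule holds.

\end{document}
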